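# PAC-Bayes Learning Bounds for Stable Sets of Posteriors with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a PAC-Bayes prior may be chosen freely after seeing the sample, provided that the set of candidate posteriors is stable in total variation. Suppose that this set is $\beta$-stable and that, on the observed sample of size $m$, it fits in some KL ball of radius $\mu\in[1,1/\beta]$. Then all its members have generalization gap $O\big(\sqrt{\mu/m}+\sqrt{\beta\mu}\,\log\frac{e}{\beta\mu}\big)$, whereas earlier techniques give $(\beta\mu)^{1/3}$ for the second term. Our bound is optimal, logarithm included, and follows from an integral formula that also has a matching lower bound. The second term drops to $\sqrt{\beta\mu}$ when the set is an entire KL ball, and to $\beta\mu$ when the larger concentric balls are stable too. Both rates are optimal. We also determine which priors have stable KL balls. In particular, stability at every radius is exactly equivalent to an explicit differential privacy condition.

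## 1 Introduction

PAC-Bayes bounds [McAllester, 1999] control the generalization gap of a distribution $Q$ over hypotheses in terms of $\mathsf D(Q\|P)$, its relative entropy to a prior $P$. Some restriction on the prior seems unavoidable, since the choice $P=Q$ would certify any posterior. Work on sample-dependent priors has therefore limited how the prior uses the data. The prior may omit part of the sample [Negrea et al., 2019], come from a private mechanism [Dziugaite and Roy, 2018], or depend only weakly on each example [Awasthi et al., 2020].

The method of Awasthi et al. [2020] passes through an intermediate object: a set $\mathcal Q_S$ of posteriors that moves by at most $\beta$ in total variation when one example of $S$ is replaced. They take $\mathcal Q_S$ to be a KL ball around the prior $P_S$ and use the low sensitivity of $P_S$ twice. It shows that the ball is stable, and it bounds a Rademacher complexity $\mathfrak R^\diamond_m$ that involves the balls of exponentially many samples.

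We ask whether the second use is needed. *If the set of posteriors is stable, can the prior be arbitrary?* One would then look at the observed set, pick the center that fits it best, and take the resulting radius as the complexity term.

The answer is yes. For a set contained in a KL ball of radius $1\le\mu\le\min\{m,1/\beta\}$, the worst-case gap at constant confidence is of order $\sqrt{\mu/m}$ plus the following term.

| What is $\beta$-stable | Additional term |
|---|---|
| The set | $\sqrt{\beta\mu}\,\log\frac{e}{\beta\mu}$ |
| The entire ball of radius $\mu$ | $\sqrt{\beta\mu}$ |
| Every concentric ball of radius at least $\mu$ | $\beta\mu$ |

Our contributions are as follows.

1. **Bounds for arbitrary priors.** We bound the gap over a stable set by an integral of its approximate infinite-Rényi radius, measured on the observed sample alone (Theorem 1). Neither $\mathfrak R_m^\diamond$ nor the complexity of the hypothesis class appears. KL and Rényi bounds follow (Corollary 1).

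2. **Matching lower bounds.** The integral is attained up to a constant factor, and so are the KL and Rényi bounds (Theorem 2).

3. **A characterization of stable balls.** We express the distance between two KL balls in terms of their centers (Theorem 3) and prove the last two rows of the table (Theorems 4 and 5).

**Related Work.** Foster et al. [2019] introduced hypothesis set stability, measured through losses, and suggested applying it to KL balls. Their bounds need $\mathfrak R^\diamond_m$ or a diameter-type quantity. Dupuis et al. [2024] treat random sets using information-theoretic terms.

The closest result that we know is due to Tuci et al. [2025]. By replacing blocks of $n$ examples, they bound the expected gap by $2n\beta$ plus twice the ordinary Rademacher complexity on $n$ points. For a KL ball this complexity is $O(\sqrt{\mu/n})$ [Kakade et al., 2008], which gives $O(\sqrt{\mu/m}+(\beta\mu)^{1/3})$. At $\beta=1/m$, we improve this from $(\mu/m)^{1/3}$ in expectation to $\sqrt{\mu/m}\,\log(em/\mu)$ with high probability. We borrow their block replacement, and from Negrea et al. [2019] the use of a prior that sees everything outside a random block. The improvement requires the total variation definition of Awasthi et al. [2020]: under stability of the losses alone, $(\beta\mu)^{1/3}$ is optimal (Appendix A.3).

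For a single stable algorithm, the work of Feldman and Vondrák [2019] and Bousquet et al. [2020] led to the sharp bounds of Nguyen-Cung and Nguyen [2026] and Dewasurendra [2026]. Extending these by a union bound costs the logarithm of the number of posteriors, which may be infinite here.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on a countable set $\mathcal Z$, let $\mathcal H$ be a standard Borel space of hypotheses, and let $L(h,z)\in[0,1]$ be a measurable loss. We write $\Delta(\mathcal H)$ for the distributions on $\mathcal H$ and $\langle Q,f\rangle=\int f\,dQ$. The generalization gap on a sample $S$ is
$$G_S(h)=\mathbb E_{z\sim\mathcal D}[L(h,z)]-\mathbb E_{z\sim S}[L(h,z)],\qquad G_S(Q)=\langle Q,G_S\rangle .$$
Probability statements refer to $S\sim\mathcal D^m$. Throughout, $\beta\in(0,1]$ and $\delta\in(0,1)$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

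**Definition 1** (Awasthi et al., 2020). *A family $(\mathcal Q_S)_{S\in\mathcal Z^m}$ of nonempty subsets of $\Delta(\mathcal H)$ is $\beta$-stable if, whenever $S$ and $S'$ differ in one example, every $Q\in\mathcal Q_S$ is within total variation distance $\beta$ of some $Q'\in\mathcal Q_{S'}$.*

Let $\mathsf D_\alpha$ be the Rényi divergence. It is nondecreasing in $\alpha$, and $\mathsf D_1=\mathsf D$. The approximate infinite-Rényi divergence satisfies $\mathsf D^\gamma_\infty(Q\|P)\le r$ exactly when $Q(A)\le e^rP(A)+\gamma$ for all events $A$.

We use the Donsker–Varadhan formula for bounded $f$,
$$\log\langle P,e^f\rangle=\sup_Q\big\{\langle Q,f\rangle-\mathsf D(Q\|P)\big\},\tag{1}$$
and two standard consequences of data processing:
$$Q(A)\log\frac1{P(A)}\le \mathsf D(Q\|P)+\log2,\qquad Q(A)^{\frac{\alpha}{\alpha-1}}\le e^{\mathsf D_\alpha(Q\|P)}P(A)\quad(\alpha>1).\tag{2}$$
Finally, let $\mathcal B_\mu(P)=\{Q:\mathsf D(Q\|P)\le\mu\}$. If $P(A)=e^{-s}>0$, convexity of $\mathsf D$ gives
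$$(1-w)P+wP(\cdot\mid A)\in\mathcal B_\mu(P)\qquad\text{for }w=\min\{1,\mu/s\}.\tag{3}$$

## 3 General stable sets of posteriors

The bounds of this section use the following notion of radius.

**Definition 2.** *The radius profile of $\mathcal Q_S$ is the nonincreasing function $r_S:(0,1)\to[0,\infty]$ given by*
$$r_S(\gamma)=\max\Big\{0,\ \inf_{P\in\Delta(\mathcal H)}\ \sup_{Q\in\mathcal Q_S}\mathsf D_\infty^\gamma(Q\|P)\Big\}.$$

The prior here is optimized separately for each $S$ and each $\gamma$.

**Theorem 1.** *Let $(\mathcal Q_S)$ be $\beta$-stable, and set*
$$\tau_S(\gamma)=\min\Bigg\{1,\sqrt{\Big(r_S(\gamma)+\log\frac e{\gamma\delta}\Big)\Big(\frac1m+\frac\beta\gamma\Big)}\Bigg\}.$$
*With probability at least $1-\delta$, all $Q\in\mathcal Q_S$ and $\gamma\in(0,1)$ satisfy*
$$Q\big(G_S>3\tau_S(\gamma)\big)\le8\gamma\qquad\text{and}\qquad G_S(Q)\le24\int_0^1\tau_S(u)\,du.\tag{4}$$

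Nothing is assumed about the radii of the sets attached to other samples. Evaluating the integral gives bounds of the usual PAC-Bayes form.

**Corollary 1.** *On the event of Theorem 1, the following holds for all $P\in\Delta(\mathcal H)$, $\alpha\in[1,2]$ and $Q\in\mathcal Q_S$: if $K=\sup_{Q'\in\mathcal Q_S}\mathsf D_\alpha(Q'\|P)+\log(e/\delta)$ is finite, then*
$$G_S(Q)\le O\Bigg(\sqrt{\frac Km}+\sqrt{\beta K}\,\log\Big(e+\frac1{(\beta+\alpha-1)K}\Big)\Bigg).$$

The proofs are in Appendices A.1 and A.2. The logarithmic factor is present for the KL radius and disappears once $\alpha\ge1+1/K$. The next theorem shows that this behavior is correct.

**Theorem 2.** *Fix $m$ and $\beta$.*

*(a) Let $r$ be nonincreasing, with $r(\gamma)\ge2\log(4/\gamma)$. There are a learning problem and a $\beta$-stable family such that every sample has $r_S\le r$ and*
$$\sup_{Q\in\mathcal Q_S}G_S(Q)\ge\frac1{24}\int_0^1\min\Bigg\{1,\sqrt{r(\gamma)\Big(\frac1m+\frac\beta\gamma\Big)}\Bigg\}\,d\gamma .$$

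*(b) Let $\alpha\in[1,2]$ and $1\le\mu\le\min\{m,1/\beta\}$. There are a learning problem, a $\beta$-stable family and priors $P_S$ such that every sample has $\sup_{Q\in\mathcal Q_S}\mathsf D_\alpha(Q\|P_S)\le\mu$ and*
$$\sup_{Q\in\mathcal Q_S}G_S(Q)\ge\Omega\Bigg(\sqrt{\frac\mu m}+\sqrt{\beta\mu}\,\log\Big(e+\frac1{(\beta+\alpha-1)\mu}\Big)\Bigg).$$

The proof is in Appendix A.3.

The idea behind the upper bound is as follows. Replacing $n$ examples disturbs an $n\beta$ fraction of the posterior and leaves the rest intact. We can therefore treat each quantile of $G_S$ with its own block length, as the next lemma does.

**Lemma 1.** *Let $(\mathcal Q_S)$ be $\beta$-stable. Fix $\gamma\in(0,1)$, $r>0$ and an integer $1\le n\le\min\{m,\gamma/\beta\}$. With probability at least $1-\delta$, if $r_S(\gamma)<r$, then every $Q\in\mathcal Q_S$ satisfies*
$$Q\Bigg(G_S>\sqrt{\frac2n\Big(r+\log\frac1{\gamma\delta}\Big)}\Bigg)\le4\gamma .$$

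*Proof.* Denote the threshold by $2t$, so that $e^{-2nt^2}=e^{-r}\gamma\delta$. Call a sample *good* if $r_S(\gamma)<r$. For $B\subseteq[m]$ of size $n$, let $S_B$ and $S_{-B}$ be the parts of $S$ inside and outside $B$.

For each value of $S_{-B}$ that has a good completion, fix one such completion $S^B$. Fix also a prior $P^B$ with $\mathsf D^\gamma_\infty(Q'\|P^B)\le r$ for all $Q'\in\mathcal Q_{S^B}$. If there is no good completion, let $P^B$ be a fixed distribution. In either case $P^B$ is a function of $(B,S_{-B})$, so for fixed $B$ it is independent of $S_B$.

Now take $B$ uniformly at random. Hoeffding's inequality gives $\mathbb E_S\mathbb E_B\,P^B(G_{S_B}>t)\le e^{-r}\gamma\delta$. By Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_B\,P^B(G_{S_B}>t)\le e^{-r}\gamma .$$
Suppose that this holds and that $S$ is good, and let $Q\in\mathcal Q_S$. Then $S^B$ exists for every $B$, and stability, applied at most $n$ times, places $Q$ within $n\beta\le\gamma$ of a member of $\mathcal Q_{S^B}$. Hence
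$$\mathbb E_B\,Q(G_{S_B}>t)\le2\gamma+e^r\,\mathbb E_B\,P^B(G_{S_B}>t)\le3\gamma .$$
For each $h$, the inequality of Hoeffding [1963] for sampling without replacement gives
$$\mathbb P_B\big(G_S(h)-G_{S_B}(h)>t\big)\le e^{-2nt^2}\le\gamma .$$
Averaging this over $h\sim Q$ and adding the previous bound gives $Q(G_S>2t)\le4\gamma$. $\square$

## 4 Stable KL balls

We now turn to the sets used by Awasthi et al. [2020], namely $\mathcal Q_S=\mathcal B_\mu(P_S)$. Let $d_\mu(P,P')$ be the Hausdorff distance in total variation between $\mathcal B_\mu(P)$ and $\mathcal B_\mu(P')$. KL balls are convex and weakly compact in $L^1(P+P')$, so distances to them are attained. Thus the family is $\beta$-stable exactly when $d_\mu(P_S,P_{S'})\le\beta$ for all neighboring samples.

Lemmas 5 and 6 of Awasthi et al. [2020] give sufficient conditions for this. To state necessary and sufficient ones, define
$$\rho_\mu(P,P')=\sup_A\Bigg|\frac\mu{\mu+\log\frac1{P(A)}}-\frac\mu{\mu+\log\frac1{P'(A)}}\Bigg| .$$

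**Theorem 3.** *Let $P,P'\in\Delta(\mathcal H)$.*

*(a) For $\mu\ge1$, we have $d_\mu(P,P')\le40\rho_\mu(P,P')$. If $P$ and $P'$ are atomless, then also $d_\mu(P,P')\ge\frac1{16}\rho_\mu(P,P')$.*

*(b) We have $d_\mu(P,P')\le\beta$ for all $\mu\ge0$ if and only if*
$$P(A)\le e^\epsilon P'(A)+\frac{e^\epsilon-1}{e^{\epsilon/\beta}-1}\qquad\text{for all }A\text{ and all }\epsilon>0,\tag{5}$$
*and the same holds with $P$ and $P'$ exchanged.*

The proof is in Appendix B.2. The lower bound in (a) needs some assumption on atoms: if every hypothesis has prior mass at least $e^{-\mu}$, the ball is all of $\Delta(\mathcal H)$. Our learning bounds need no such assumption.

**Theorem 4.** *Let $\mu\ge1$ and $K=\mu+\log(e/\delta)$. Each of the following bounds holds with probability at least $1-\delta$, simultaneously for all $Q\in\mathcal B_\mu(P_S)$.*

*(a) If $(\mathcal B_\mu(P_S))_S$ is $\beta$-stable, then $G_S(Q)\le O\big(\sqrt{K/m}+\sqrt{\beta K}\big)$.*

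*(b) If $(\mathcal B_\nu(P_S))_S$ is $\beta$-stable for every $\nu\ge\mu$, then $G_S(Q)\le O\big(\sqrt{K/m}+\beta K\big)$.*

*Proof of (a).* Put $c=24\sqrt2\,\big(\sqrt{K/m}+\sqrt{\beta K}\big)$. Inequality (6) in Appendix A.2 gives $3\tau_S(\gamma)\le c/(8\gamma)$. On the event of Theorem 1, every $Q$ in the ball therefore has $Q(G_S>y)\le c/y$ for all $y>c$.

Apply this to the posterior (3) with $A=\{G_S>y\}$. It yields $P_S(G_S>y)\le e^{-\mu y/c}$ for $y>c$. For $\lambda=\mu/(2c)$, it follows that
$$\langle P_S,e^{\lambda G_S}\rangle\le e^{\lambda c}+\int_c^\infty\lambda e^{-\lambda y}\,dy=e^{\mu/2}+e^{-\mu/2}\le e^\mu .$$
By (1), $G_S(Q)\le2\mu/\lambda=4c$ throughout the ball. $\square$

Part (b) is proved in Appendix B.3, and the following converse in Appendix B.4.

**Theorem 5.** *Let $1\le\mu\le\min\{m,1/\beta\}$. Under the assumption of Theorem 4(a), the largest gap over $\mathcal B_\mu(P_S)$ can be $\Omega(\sqrt{\mu/m}+\sqrt{\beta\mu})$ for every sample. Under the assumption of Theorem 4(b), it can be $\Omega(\sqrt{\mu/m}+\beta\mu)$ for every sample.*

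We end with three remarks on using these results.

**Bounds for all posteriors.** Let $\bar\beta(\mu)$ be the supremum of $d_\nu(P_S,P_{S'})$ over neighboring samples and $\nu\ge\mu$. Apply Theorem 4(b) to each integer $\mu\ge\log(e/\delta)$ with failure probability $e^{-\mu}$. With probability at least $1-\delta$, every $Q\in\Delta(\mathcal H)$ then satisfies
$$G_S(Q)\le O\big(\sqrt{\mu/m}+\mu\bar\beta(\mu)\big),\qquad\mu=\big\lceil\mathsf D(Q\|P_S)+\log(e/\delta)\big\rceil .$$
The Rademacher step in the method of Awasthi et al. [2020] can thus be omitted.

**Familiar priors.** If the priors have $\mathsf D_\infty$ sensitivity $\epsilon$, then $\rho_\mu\le\epsilon/\mu$ and the additional term is $O(\epsilon)$. This agrees with the bound of Rivasplata et al. [2020]. For Gaussian priors $N(w_S,\sigma^2I)$ with $\|w_S-w_{S'}\|\le\epsilon\sigma$, optimizing $\alpha$ in (2) shows that $\sqrt{\log(1/P_S(A))}$ has sensitivity at most $\epsilon/\sqrt2$. Hence $\rho_\mu\le\epsilon/\sqrt\mu$, and the additional term is $O(\epsilon\sqrt\mu)$. Maurer [2024] treats such priors by a different method.

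**Tuning on the training sample.** Let $S\mapsto Q_S^\theta$, for $\theta\in\Theta$, be any collection of algorithms, each $\beta$-stable in total variation. Corollary 1 allows $\theta$ to be selected on $S$. It replaces $\log|\Theta|$ by $\inf_P\sup_\theta\mathsf D(Q^\theta_S\|P)$, the capacity of the channel from $\theta$ to the hypothesis on the observed sample [Haussler, 1997]. The families in Theorem 2 have this form, so the rate is optimal for tuning as well.

## 5 Conclusion

Stability of the set of posteriors can replace every assumption on the prior. We determined the cost of this replacement for general sets, for KL balls, and for nested families of KL balls. For balls, stability is itself a privacy condition on the center. Our KL and Rényi bounds are optimal when $\mu\ge1$ and $\log(1/\delta)=O(\mu)$. We do not claim optimality for smaller radii or smaller failure probabilities.

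## Broader Impact

This work is theoretical. Its guarantees depend on a worst-case stability constant, which has to be proved for the algorithm at hand and cannot be read off one sample.

## A Proofs of results in Section 3

### A.1 Proof of Theorem 1

Apply Lemma 1 to each $\gamma_j=2^{-j}\ge\beta$ with $j\ge1$ and to each integer $r\ge1$. Use block length $n=\min\{m,\lfloor\gamma_j/\beta\rfloor\}$ and failure probability $\delta\gamma_je^{-r}$. These probabilities sum to less than $\delta$. Suppose that none of the failures occurs.

The first claim in (4) is trivial if $\gamma\ge1/8$ or $\tau_S(\gamma)=1$. Otherwise $\gamma>\beta$ and $r_S(\gamma)<\infty$. Choose $\gamma_j\in[\gamma,2\gamma)$ and $r=\lfloor r_S(\gamma_j)\rfloor+1$. The square of the threshold in Lemma 1 is
$$\frac2n\Big(2r+2\log\frac1{\gamma_j}+\log\frac1\delta\Big)\le8\Big(\frac1m+\frac\beta\gamma\Big)\Big(r_S(\gamma)+\log\frac e{\gamma\delta}\Big)=8\tau_S(\gamma)^2,$$
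and the threshold is exceeded with $Q$-probability at most $4\gamma_j\le8\gamma$. This proves the first claim.

The upper $u$-quantile of $G_S$ under $Q$ is therefore at most $3\tau_S(u/8)$. Integrating over $u\in(0,1)$ proves the second claim. $\square$

### A.2 Proof of Corollary 1

Let $\mu=\sup_{Q'\in\mathcal Q_S}\mathsf D_\alpha(Q'\|P)$, $b=\sqrt{\beta K}$ and $k(\gamma)=r_S(\gamma)+\log\frac e{\gamma\delta}$.

Put $r=(\mu+1)/\gamma$. For any event $A$, either $e^rP(A)\ge1$, or (2) gives $Q'(A)\le\gamma$ for all $Q'\in\mathcal Q_S$. Thus $r_S(\gamma)\le r$. Since $\log(e/\gamma)\le1/\gamma$, we obtain
$$k(\gamma)\le2K/\gamma .\tag{6}$$

We have $\tau_S(\gamma)\le\sqrt{k(\gamma)/m}+\min\{1,\sqrt{\beta k(\gamma)/\gamma}\}$. By (6), the first term integrates to at most $\sqrt{8K/m}$. For any $\gamma_0\in(0,1]$, the second integrates over $(\gamma_0,1)$ to at most $\sqrt2\,b\log(1/\gamma_0)$. We bound its integral over $(0,\gamma_0)$ for two choices of $\gamma_0$.

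For $\gamma_0=\min\{1,b\}$, this integral is at most $b$.

For $\alpha>1$, take $\gamma_0=\min\{1,(\alpha-1)K\}$. The second inequality in (2), applied to events with $Q'(A)>\gamma$, gives $r_S(\gamma)\le\mu+\frac{\log(1/\gamma)}{\alpha-1}$. Hence
$$k(\gamma)\le K+\frac2{\alpha-1}\log\frac1\gamma\le\frac{2K}{\gamma_0}\log\frac e\gamma ,$$
and the integral is at most
$$\frac{\sqrt2\,b}{\sqrt{\gamma_0}}\int_0^{\gamma_0}\frac{\log(e/\gamma)}{\sqrt\gamma}\,d\gamma=\sqrt2\,b\Big(2\log\frac e{\gamma_0}+4\Big).$$

The larger of the two choices is $\gamma_*=\min\{1,\max\{b,(\alpha-1)K\}\}$, and it gives the bound $O(\sqrt{K/m}+b\log(e/\gamma_*))$. With $v=(\beta+\alpha-1)K$, we have
$$\min\{1,v/2\}\le\gamma_*\le\min\{1,\sqrt v\}.\tag{7}$$
So $\log(e/\gamma_*)$ and $\log(e+1/v)$ agree up to constant factors. $\square$

### A.3 Proof of Theorem 2

Let $\mathcal D$ be uniform on $\mathcal Z=\{1,\dots,2m\}$, and let $[S]$ be the set of points appearing in $S$. A vector $x\in\{0,1\}^{\mathcal Z}$ is a hypothesis with loss $L(x,z)=x_z$. A further hypothesis $\bot$ has constant loss $1/2$.

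For $T\subseteq\mathcal Z$ and $0\le t\le1/4$, let $R_t^T$ be the following randomized response distribution. The bits $x_z$ are independent, with mean $1/2-t$ on $T$ and $1/2$ elsewhere. Then
$$G_S\big(R^{[S]}_t\big)\ge\frac t2,\qquad\mathsf D_2\big(R_t^T\|R_t^{T'}\big)\le6t^2|T\triangle T'|,\qquad\mathsf D_\infty\big(R_t^T\|R_t^{T'}\big)\le4t\,|T\triangle T'|.\tag{8}$$
Indeed, the gap equals $t(1-|[S]|/(2m))$. On each differing coordinate, the $\chi^2$ divergence is at most $t^2/(1/4-t^2)\le6t^2$, and the log-likelihood ratio is at most $4t$.

**The family.** Fix a measurable function $t:(0,1)\to[0,1/4]$, and let hypotheses $x$ carry a tag $u\in(0,1)$ that does not affect the loss. For $T\subseteq\mathcal Z$, put $d=|T\triangle[S]|$. The posterior $Q_S^T$ draws $u$ uniformly and outputs $\bot$ if $u\le\beta d/2$. Otherwise it outputs $(u,x)$ with $x\sim R^T_{t(u)}$. Set
$$\mathcal Q_S=\{Q^T_S:T\subseteq\mathcal Z\},\qquad P_S=\tfrac12\delta_\bot+\tfrac12Q_S^{[S]} .$$

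Replacing one example changes $d$ by at most $2$, so each map $S\mapsto Q^T_S$ is $\beta$-stable. By (8),
$$G_S\big(Q_S^{[S]}\big)\ge\frac12\int_0^1t(u)\,du.\tag{9}$$
The density $dQ^T_S/dP_S$ is at most $2$ at $\bot$. At a tag $u>\beta d/2$ it equals $2R^T_{t(u)}(x)/R^{[S]}_{t(u)}(x)$, and the $\mathsf D_2$ divergence between these two conditional laws is at most
$$y(u):=6\,t(u)^2\,d\,\mathbf 1\{u>\beta d/2\}.$$

**Part (a).** Let $\tau$ be the integrand in the statement. Take $t(u)=\tau(2u)/6$ for $u<1/2$, and $t(u)=0$ otherwise. Then (9) is the claimed lower bound.

Fix $\gamma$ with $r(\gamma)<\infty$. Whenever $y(u)>0$, we have $d\,(\frac1m+\frac\beta{2u})\le3$. Therefore $y(u)\le r(\gamma)/2$ for all $u\ge\gamma/2$. Given such a tag, Markov's inequality shows that the density exceeds $e^{r(\gamma)}$ with $Q_S^T$-probability at most $2e^{y(u)-r(\gamma)}\le\gamma/2$. The remaining tags have mass $\gamma/2$. Thus $\mathsf D^\gamma_\infty(Q^T_S\|P_S)\le r(\gamma)$.

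**Part (b).** Put $b=\sqrt{\beta\mu}$, $u_0=\min\{1,\max\{b,(\alpha-1)\mu\}\}$ and
$$t(u)=\frac b{10\max\{u,u_0\}}\le\frac1{10}.$$
If $d=0$ then $y=0$. Otherwise, we use $\int_{\beta d/2}^\infty u^{-2}du=2/(\beta d)$, and $d<2u/\beta$ on the support of $y$, to get
$$\int_0^1y(u)\,du\le0.12\,\mu,\qquad\sup_uy(u)\le0.12\,\mu/u_0 .$$
For $\alpha=1$, this gives $\mathsf D(Q_S^T\|P_S)\le\log2+0.12\mu\le\mu$. For $\alpha>1$,
$$\mathsf D_\alpha(Q^T_S\|P_S)\le\log2+\frac1{\alpha-1}\log\int_0^1e^{(\alpha-1)y(u)}\,du .$$
If $u_0=1$, the last term is at most $\sup y\le0.12\mu$. If $u_0<1$, then $(\alpha-1)y\le1$, and the inequality $e^v\le1+2v$ on $[0,1]$ bounds that term by $0.24\mu$. In both cases the divergence is at most $\mu$.

By (9), the gap is at least $\frac b{20}\log(e/u_0)$. By (7) with $\mu$ in place of $K$, this is the second term of the claim, up to a constant.

For the first term, take the constant family $\{R^T_t:|T|\le m\}$ with $t=\frac14\sqrt{\mu/m}$ and the fixed prior $R_t^\emptyset$. By (8), its $\mathsf D_2$ radius is at most $\mu$ and its largest gap is at least $\frac18\sqrt{\mu/m}$. The better of the two examples proves (b). $\square$

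**Remark.** Run the construction with $\beta'=(\beta\mu)^{2/3}/\mu$ in place of $\beta$ and with $u_0=1$, so that $t=(\beta\mu)^{1/3}/10$. The KL radius is still at most $\mu$. Each loss $\langle Q^T_S,L(\cdot,z)\rangle$ has sensitivity at most $\beta't\le\beta$, while the gap is at least $(\beta\mu)^{1/3}/20$. Hence the cube root cannot be improved under stability of the losses alone.

## B Proofs of results in Section 4

### B.1 Rare events

**Lemma 2.** *Let $\nu\ge1$ and $4\nu\le s\le s'\le\infty$. If $P(A)\ge e^{-s}$ and $P'(A)\le e^{-s'}$, then $d_\nu(P,P')\ge\nu/s-\nu/s'$.*

*Proof.* Let $q(s)$ be the largest mass that a member of a KL ball of radius $\nu$ gives to an event of prior mass $p=e^{-s}$. It is the largest $q$ with $\mathrm{kl}(q\|p)\le\nu$, where $\mathrm{kl}$ is the binary relative entropy. Since $q$ is nonincreasing, $d_\nu(P,P')\ge q(s)-q(s')$.

For $s\ge4\nu$, (2) gives $q\le(\nu+\log2)/s<1/2$, and (3) gives $(q-p)/(1-p)\ge\nu/s$. Differentiating $\mathrm{kl}(q\|e^{-s})=\nu$ yields
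$$-q'(s)=\frac{(q-p)/(1-p)}{\log\frac{q(1-p)}{p(1-q)}}\ge\frac{\nu/s}s .$$
Integrating from $s$ to $s'$ completes the proof. $\square$

### B.2 Proof of Theorem 3

For measurable $f:\mathcal H\to[0,1]$, let $\Phi^\mu_P(f)=\sup_{Q\in\mathcal B_\mu(P)}\langle Q,f\rangle$. We use two duality formulas:
$$d_\mu(P,P')=\sup_f\big|\Phi_P^\mu(f)-\Phi^\mu_{P'}(f)\big|,\qquad\Phi^\mu_P(f)=\inf_{\lambda>0}\frac{\mu+\log\langle P,e^{\lambda f}\rangle}\lambda .\tag{10}$$
The first follows from $\|Q-Q'\|_{\rm TV}=\sup_f\langle Q-Q',f\rangle$ and the minimax theorem, since the balls are convex and weakly compact. The second is the dual representation of the entropic value-at-risk [Ahmadi-Javid, 2012].

**Part (b).** By (1),
$$\frac1\lambda\log\langle P,e^{\lambda f}\rangle=\sup_{\mu\ge0}\Big\{\Phi_P^\mu(f)-\frac\mu\lambda\Big\}.$$
Together with (10), this shows that $\Phi^\mu_P\le\Phi^\mu_{P'}+\beta$ for all $\mu$ if and only if $\langle P,e^{\lambda f}\rangle\le e^{\beta\lambda}\langle P',e^{\lambda f}\rangle$ for all $\lambda$ and $f$.

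The latter inequality is linear in the function $e^{\lambda f}$, which takes values in $[1,e^\lambda]$. It therefore suffices to check it for $f=\mathbf 1_A$. In that case it is (5) with $\epsilon=\beta\lambda$. Exchanging $P$ and $P'$ finishes the proof.

**Part (a), lower bound.** Let $P(A)=e^{-s}$ and $P'(A)=e^{-s'}$, with $s\le s'$ by symmetry. By Lyapunov's convexity theorem, some subset of $A$ has masses $e^{-4\mu-s}$ and $e^{-4\mu-s'}$. Lemma 2 gives
$$d_\mu(P,P')\ge\frac\mu{4\mu+s}-\frac\mu{4\mu+s'}\ge\frac1{16}\Big(\frac\mu{\mu+s}-\frac\mu{\mu+s'}\Big).$$

**Part (a), upper bound.** Write $\rho=\rho_\mu(P,P')$, which we may assume positive. Let $\ell=\log(dP/dP')$, with $\ell=+\infty$ on the singular part of $P$. Define
$$x(s)=\sup\{x\ge0:P(\ell_+\ge x)\ge e^{-s}\}.$$
This function is nondecreasing. Under $P$, the variable $\ell_+$ has the law of $x(\xi)$, where $\xi$ is standard exponential.

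If $x(s)>0$, the event $A=\{\ell\ge x(s)\}$ has $P(A)\ge e^{-s}$ and $P'(A)\le e^{-x(s)}P(A)$. Since $\frac1a-\frac1{a+x}$ decreases in $a$, we get $\rho\ge\frac\mu{\mu+s}-\frac\mu{\mu+s+x(s)}$. Consequently, for all $s\ge0$,
$$\min\{x(s),\mu+s\}\le2\rho(\mu+s)^2/\mu .\tag{11}$$

Fix $f$ and $\lambda>0$. By (10) and symmetry, it is enough to prove
$$\Phi^\mu_P(f)\le\frac{\mu+\log\langle P',e^{\lambda f}\rangle}\lambda+40\rho .\tag{12}$$
Define $\lambda'$ by $\mu/\lambda'=\mu/\lambda+12\rho$. If $\lambda'\le\mu$, the right side of (12) is at least $1$, and we are done.

Assume $\lambda'>\mu$. Put $\theta=\lambda'/\lambda$ and $s_0=2\lambda'$, and note that $1-\theta=12\rho\lambda'/\mu$. For $s\le s_0$ we have $2\rho(\mu+s)/\mu\le(1-\theta)/2<1$, so (11) gives
$$x(s)\le(1-\theta)(\mu+s)/2\qquad(s\le s_0).$$

Let $\bar P=\min\{P,e^{x(s_0)}P'\}$ and $w=d\bar P/dP'$. Since $\bar P\le P$,
$$\big\langle P',w^{\frac1{1-\theta}}\big\rangle=\big\langle\bar P,w^{\frac\theta{1-\theta}}\big\rangle\le\mathbb E\exp\Big(\frac{x(\min\{\xi,s_0\})}{1-\theta}\Big)\le\mathbb E\,e^{(\mu+\xi)/2}=2e^{\mu/2}\le e^{5\mu/4}.$$
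Hölder's inequality then gives $\langle\bar P,e^{\lambda'f}\rangle\le\langle P',e^{\lambda f}\rangle^\theta e^{15\rho\lambda'}$.

By (11) and $\mu+s_0\le3\lambda'$, the mass of $P-\bar P$ is
$$\big\langle P,(1-e^{x(s_0)-\ell})_+\big\rangle\le\int_{s_0}^\infty\min\{1,x(s)\}e^{-s}ds\le2\rho\int_{s_0}^\infty(\mu+s)^2e^{-s}ds\le34\rho\lambda'^2e^{-2\lambda'}.$$
Hence $\langle P-\bar P,e^{\lambda'f}\rangle\le13\rho\lambda'$. Adding the two parts and using $\langle P',e^{\lambda f}\rangle\ge1$, we obtain
$$\langle P,e^{\lambda'f}\rangle\le\langle P',e^{\lambda f}\rangle^\theta e^{28\rho\lambda'} .$$
Evaluating the infimum in (10) at $\lambda'$ now gives (12). $\square$

### B.3 Proof of Theorem 4(b)

We may assume $\beta\le1/8$. We first extract a privacy guarantee from stability. We then combine the swapping argument familiar from differential privacy [Bassily et al., 2016] with a Herbst-type differential inequality.

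**Step 1: the privacy loss has an exponential tail.** Let $\eta=e^{-5\mu}$. Obtain the measure $\tilde P_S$ from $P_S$ by reducing every atom heavier than $\eta$ to mass $\eta$. Then $\eta P_S\le\tilde P_S\le P_S$. Let $p_S$ be its density with respect to a measure dominating all the priors.

Fix neighboring samples $S,S'$ and $x>40\beta\mu$. Put $\ell=\log(p_S/p_{S'})$ and $A=\{p_S>e^xp_{S'}\}$. We claim that
$$\tilde P_S(A)\le e^{-x/(8\beta)}.\tag{13}$$

Assume $\tilde P_S(A)>0$. No atom of $P_{S'}$ in $A$ was reduced, so $P_{S'}=\tilde P_{S'}$ on $A$. If $\tilde P_S(A)\le2\eta$, let $A'=A$. Otherwise choose $A'\subseteq A$ with $\tilde P_S(A')\in[\eta,2\eta]$, which is possible because all atoms have mass at most $\eta$.

Write $\tilde P_S(A')=e^{-s}$, so that $s\ge4\mu$. We have $P_S(A')\ge e^{-s}$ and $P_{S'}(A')\le e^{-s-x}$. Lemma 2 with $\nu=s/4\ge\mu$ gives $x\le4\beta(s+x)$, and hence $x\le8\beta s$. In particular $s>5\mu$, which forces $A'=A$. This proves (13).

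Integrating (13) with $\kappa=1/(16\beta)$, we obtain
$$\langle\tilde P_S,e^{\kappa\ell_+}\rangle\le e^{5\mu/2}+e^{-5\mu/2}\le e^{3\mu}.\tag{14}$$

**Step 2: the moment generating function.** Let $g_S=e^{\lambda G_S}p_S$ and $\Lambda(\lambda)=\log\mathbb E_S\int g_S$, and take $0<\lambda\le\kappa/2$. Form $S'$ by replacing a uniformly chosen example $z_i$ of $S$ with a fresh example $z'$. Then $G_S(h)=\mathbb E[L(h,z')-L(h,z_i)\mid S]$. Exchanging $z_i$ and $z'$ gives
$$\mathbb E\int G_S\,g_S=\frac12\,\mathbb E\int\big(L(\cdot,z')-L(\cdot,z_i)\big)(g_S-g_{S'})\le\mathbb E\int(g_S-g_{S'})_+\le\mathbb E\int g_S\Big(\frac\lambda m+\ell_+\Big).$$
The last step uses $|G_S-G_{S'}|\le1/m$ and $1-e^{-v}\le v$.

Let $\mathbb E_\lambda$ denote expectation over $(S,S',h)$ with weight $g_S(h)e^{-\Lambda(\lambda)}$. The display says that $\Lambda'\le\lambda/m+\mathbb E_\lambda\ell_+$. Jensen's inequality and (14) give
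$$\mathbb E_\lambda[\kappa\ell_+-\lambda G_S+\Lambda]\le\log\mathbb E\,\langle\tilde P_S,e^{\kappa\ell_+}\rangle\le3\mu .$$
Therefore
$$\Lambda'\le\frac\lambda m+\frac{\lambda\Lambda'-\Lambda+3\mu}\kappa .$$
If $\Lambda(\lambda)>0$, then convexity and $\Lambda(0)\le0$ give $0<\Lambda\le\lambda\Lambda'$. Since $\lambda\le\kappa/2$, the last display then implies $\Lambda'\le2\lambda/m+6\mu/\kappa$. So in all cases $\Lambda(\lambda)\le2\lambda^2/m+3\mu$.

**Step 3: conclusion.** Since $P_S\le e^{5\mu}\tilde P_S$, we have $\mathbb E_S\langle P_S,e^{\lambda G_S}\rangle\le e^{8\mu+2\lambda^2/m}$. By Markov's inequality and (1), with probability at least $1-\delta$, all $Q\in\mathcal B_\mu(P_S)$ satisfy
$$G_S(Q)\le\frac{9\mu+\log(1/\delta)}\lambda+\frac{2\lambda}m .$$
Choose $\lambda=\min\{1/(32\beta),\sqrt{Km}\}$. $\square$

### B.4 Proof of Theorem 5

We use the learning problem of Appendix A.3. The fixed prior in the proof of Theorem 2(b) gives the term $\sqrt{\mu/m}$ in both cases, so it suffices to produce the other terms separately. Consider
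$$P_S=(1-e^{-s})\,\delta_\bot+e^{-s}R_t^{[S]} .$$
By (8), these priors and the distributions $R_t^{[S]}$ have $\mathsf D_\infty$ sensitivity at most $8t$.

**One radius.** Take $t=1/8$ and $s=\sqrt{40\mu/\beta}\ge\max\{\mu,6\}$. Consider the values of $\log(1/P_S(A))$ on two neighboring samples. If $A$ is nonempty and $\bot\notin A$, they are at least $s$ and differ by at most $1$. If $\bot\in A$, they differ by at most $1/(e^s-1)\le1/s^2$. Hence $\rho_\mu\le\mu/s^2=\beta/40$, and the balls of radius $\mu$ are $\beta$-stable by Theorem 3(a).

By (3), the ball contains $(1-w)P_S+wR_t^{[S]}$ with $w=\mu/s=\sqrt{\beta\mu/40}$. Since $G_S(P_S)\ge0$, this posterior has gap at least $w/16$.

**All radii.** Take $s=\mu$ and $t=\epsilon_0/8$, where $\epsilon_0=\beta\mu$. Condition (5) is immediate for $\epsilon\ge\epsilon_0$. For $\epsilon<\epsilon_0$, since $v/(e^{v/\beta}-1)$ decreases in $v$,
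$$P_S(A)-P_{S'}(A)\le e^{-\mu}\epsilon_0\le\frac{\epsilon_0}{e^{\epsilon_0/\beta}-1}\le\frac{e^\epsilon-1}{e^{\epsilon/\beta}-1}.$$
By Theorem 3(b), the balls of every radius are $\beta$-stable. The posterior $R^{[S]}_t$ has divergence $\mu$ from $P_S$ and gap at least $\beta\mu/16$. $\square$
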